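\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\proj}{proj}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The Approximation Threshold for Seeding Large Cascades in the
Multiplex Linear Threshold Model with Few AND Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study seed selection in the heterogeneous multiplex linear threshold model, where agent $i$ becomes active once $a_i$ of the $m$ layers give it a positive input. A single agent with Protocol AND can destroy submodularity. Suppose that $m$ and the number of agents with $a_i\ge2$ are bounded, and that $k$ seeds must be chosen from a given candidate set. Let $D=1+\sum_i(a_i-1)$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that attains spread at least $(1-1/e)^D\,\OPT-\varepsilon n$ on every such network of $n$ agents. No larger constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus, for cascades that reach a constant fraction of a two-layer network, each AND agent costs exactly a factor $1-1/e$ in the worst case. If no agent with $a_i\ge2$ lies on a cycle, the error $\varepsilon n$ can be replaced by $\varepsilon\,\OPT$ in time $n^{O(\log n)}$. With arbitrary cycles, it can be removed in polynomial time at the price of a smaller constant. The main tool is a martingale inequality that limits how a network of OR agents can correlate the inputs of AND agents.
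\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{group} can guard against false alarms by letting some of its members wait for confirmation. A robot may relay a warning only after both seeing and hearing its neighbors react, and an official may endorse a practice only when two separate channels recommend it. Such members also make the group harder to steer. Whoever wants to start a cascade must arrange for several signals to meet at the same member, and the signals travel through a shared, random network. We ask how much this costs an efficient planner.

For the linear threshold model (LTM) \cite{granovetter}, Kempe, Kleinberg, and Tardos \cite{kkt} showed that expected spread is a submodular function of the seed set. Greedy selection of $k$ seeds therefore achieves a fraction $1-1/e-\varepsilon$ of the optimum. Mossel and Roch \cite{mr} extended this to all submodular threshold functions, and in that class the constant is optimal by a theorem of Feige \cite{feige}. Without submodularity the problem is NP-hard to approximate within $n^{1-\varepsilon}$ \cite{kkt}. Schoenebeck and Tao \cite{st} asked which restrictions avoid this barrier and ruled out several natural ones.

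Mixtures of OR and AND responses were studied on random multiplex networks by Lee, Brummitt, and Goh \cite{lbg}. Zhong, Srivastava, and Leonard \cite{zsl} defined the heterogeneous multiplex LTM on arbitrary networks and gave a live-edge model (LEM) for computing the spread of a given seed set. They also showed by example how AND agents trade sensitivity for robustness. They did not consider how to choose the seeds.

The closest guarantee that we know is due to Li, Chen, Sun, and Zhang \cite{lcsz}. They obtain the ratio $(1-\varepsilon)^\ell(1-1/e)$ when $\ell$ agents have threshold functions within a factor $1-\varepsilon$ of submodular and the others are submodular. This bound is zero for an AND agent whose layers have disjoint neighborhoods, since no single neighbor can activate it. The sandwich method of \cite{lcl} gives a ratio that depends on the instance. If the spread were a product of a few submodular functions, one could approximate each factor within $1-1/e-\varepsilon$ by the method of Chekuri, Vondr\'ak, and Zenklusen \cite{cvz}. But the inputs of an AND agent are correlated, and the correlation depends on the seeds.

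We assume that the number $m$ of layers and the number $\ell$ of agents that need more than one layer are bounded, and that seeds come from a given candidate set. Agent $i$ needs $a_i$ layers, and $D=1+\sum_i(a_i-1)$. With two layers, $D=\ell+1$. We make four contributions.

First, we give a randomized polynomial-time algorithm with spread at least $(1-1/e)^D\OPT-\varepsilon n$, for arbitrary weights and topology. With $\lambda k$ seeds, for a fixed integer $\lambda$, the constant becomes $(1-e^{-\lambda})^D$. Second, we prove that $(1-1/e)^D$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These two results determine the approximation threshold for cascades of linear size.

Third, we treat cascades of any size. We obtain the ratio $(1-1/e)^D-\varepsilon$ in time $n^{O(\log n)}$ when none of the $\ell$ agents lies on a cycle. With arbitrary cycles, we obtain in polynomial time a smaller ratio that depends only on $m$ and $\ell$. Fourth, we allow arbitrarily many AND agents, all of which may be seeded, provided that nobody senses them and that they fall into boundedly many types outside one layer. For $k=o(n)$ and cascades of linear size, the threshold is then $(1-1/e)^m$.

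Section II states the problem. Section III develops the live-edge tools. Section IV constructs a potential function, and Section V turns it into algorithms. Section VI proves hardness, Section VII treats many AND agents, and Section VIII concludes.

\section{The Heterogeneous Multiplex LTM}

\subsection{Networks and Protocols}

We use the model of \cite{zsl}. A multiplex network $\cG$ has a set $V$ of $n$ agents and $m$ layers. In layer $h$, agent $i$ gives weight $w^h_{i,j}\ge0$ to agent $j$, where $\sum_jw^h_{i,j}\le1$. The weights are rationals with polynomially many bits. Agent $i$ \emph{senses} $j$ in layer $h$ if $w^h_{i,j}>0$. The projection $\proj(\cG)$ has an edge from $i$ to $j$ if $i$ senses $j$ in some layer.

Thresholds $\mu_i^h$ are independent and uniform on $(0,1)$. Layer $h$ gives $i$ a positive input when the weight of the active agents that $i$ senses in that layer exceeds $\mu_i^h$. The seeds are active at the start. Any other agent $i$ becomes permanently active once at least $a_i\in\{1,\dots,m\}$ layers give it a positive input. Protocol OR is $a_i=1$ and Protocol AND is $a_i=m$. The \emph{spread} $\sigma(S)$ is the expected final number of active agents for the seed set $S$.

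\subsection{The Seeding Problem}

\begin{definition}[Seeding problem]
Given $\cG$, the protocols, a candidate set $C\subseteq V$, and a budget $1\le k\le|C|$, maximize $\sigma(S)$ over $S\subseteq C$ with $|S|\le k$. The maximum is denoted $\OPT$.
\end{definition}

An agent is \emph{conservative} if $a_i\ge2$. Let $A$ be the set of conservative agents, and put
\[
\ell=|A|,\qquad r=m\ell+1,\qquad D=1+\sum_{i\in A}(a_i-1)\le r .
\]
Constants in running times may depend on $m$, $\ell$, and the other parameters declared fixed. Randomized algorithms succeed with probability at least $2/3$.

\begin{remark}
If $A\subseteq C$ and $k$ is much larger than $\ell$, one can seed all of $A$, and a submodular problem remains. The difficulty arises when conservative agents must be persuaded through the network. This is the position of a planner who can stimulate only one sensing modality: such a stimulus, as in \cite[Sec.~IX]{zsl}, activates only OR agents. In Section VII the same difficulty appears with $C=V$.
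\end{remark}

\section{A Live-Edge Model with Ports}

\subsection{Ports and Winning Sets}

In the LEM, each agent $i$ independently picks at most one agent in each layer $h$, picking $j$ with probability $w^h_{i,j}$. A non-seed $i$ becomes active when $a_i$ of its picks are active.

This process has the same law as the LTM. For activation probabilities under OR and AND, this is \cite[Thm.~1]{zsl}. In general, fix an increasing sequence of active sets. The first time at which $\mu_i^h$ is exceeded has the same law as the first time at which the corresponding pick is active, and these times are independent over $(i,h)$. Whether the sequence is the trajectory is the same function of these times in both models.

\begin{definition}[Live graph]
The set $T$ of $r$ \emph{ports} consists of the pairs $(i,h)$ with $i\in A$ and $1\le h\le m$, together with a \emph{root}. The live graph has vertex set $V\cup T$. Each OR agent has arcs to its picks. Port $(i,h)$ has an arc to the pick of $i$ in layer $h$, if there is one. The root has an arc to a uniformly random agent. Conservative agents have no outgoing arcs.
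\end{definition}

The random root is borrowed from reverse sampling \cite{bbcl}. We call the set of arcs leaving a vertex its \emph{choice}. Different vertices have independent choices. Every vertex reaches itself. For $U\subseteq T$, let $R_U$ be the set of vertices reached from $U$. No arc leaves $R_U$. For $X\subseteq V$ and $W\subseteq T$, put
\[
H(X)=\{t\in T: t\text{ reaches a member of }X\},\qquad
\phi_W(X)=\PP(W\subseteq H(X)).
\]
We write $X+u$ for $X\cup\{u\}$.

\begin{definition}[Winning set]
Given the live graph and $W\subseteq T$, mark the ports in $W$. Then repeatedly mark any port that reaches an agent $i\in A$ with at least $a_i$ marked ports. The set $W$ \emph{wins} if the root is eventually marked.
\end{definition}

A winning set $W$ has a \emph{derivation}, obtained as follows. Fix an order of marking and start at the root. A port in $W$ is a \emph{leaf}. Any other port \emph{uses} one agent $i$ that caused it to be marked, and the derivation continues at the first $a_i$ marked ports of $i$.

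\begin{lemma}\label{lem:ports}
Let $F(S)=\sigma(S)/n$. Then $F(S)=\PP(H(S)\text{ wins})$. Every winning set contains a winning set of at most $D$ ports.
\end{lemma}

\begin{proof}
The pick of a port is active exactly when the port reaches a seed or an active conservative agent. An unseeded $i\in A$ is active exactly when at least $a_i$ of its ports have active picks. Activation and marking both produce the smallest solution of these rules. So the root is marked from $H(S)$ exactly when its pick is active, which proves the first claim.

A derivation that uses the agents in $A'$ has $1+\sum_{i\in A'}a_i$ ports. At least $|A'|$ of them are not leaves. The leaves form a winning set, and there are at most $D$ of them.
\end{proof}

\subsection{Correlation Inequalities}

Two events \emph{occur disjointly} if they are forced by the choices of two disjoint sets of vertices. Reimer's theorem \cite{reimer} states that, in any finite product probability space, two events occur disjointly with probability at most the product of their probabilities.

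We also need a version of the Harris inequality \cite{harris}. Call an event \emph{$X$-monotone} if it is preserved whenever the choice of one vertex $v$ is changed in such a way that $v$ reaches $X$. After such a change, each port that reached $v$ belongs to $H(X)$, and every other port reaches the same vertices as before. Hence, for $W\subseteq T$ and $S\subseteq V$, the following events are $X$-monotone:
\[
\{W\subseteq H(X)\},\qquad \{W\cup H(X)\text{ wins}\},\qquad
\{\exists u\in S: W\subseteq H(X+u)\}.
\]

\begin{lemma}\label{lem:harris}
If $\cB$ is $X$-monotone, then $\PP(W\subseteq H(X),\ \cB)\ge\phi_W(X)\PP(\cB)$.
\end{lemma}

\begin{proof}
Start with $I=X$. Repeatedly take a pair $v\notin I$, $v'\in I$ not yet examined, ask whether there is an arc from $v$ to $v'$, and add $v$ to $I$ if there is. Conditioned on the answers so far, the choices remain independent.

An $X$-monotone event is at least as likely after the answer yes as after the answer no. Indeed, the two conditional laws can be coupled so that only the choice of $v$ differs. Thus the conditional probabilities of $\cB$ and of $\{W\subseteq H(X)\}$ are martingales whose increments have a nonnegative product. At the end, $I$ is the set of vertices that reach $X$, so the second event is decided. The covariance of the two events is therefore the sum of the expected products of increments, which is nonnegative.
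\end{proof}

\subsection{An Exploration Inequality}

Explore $R_U$ one vertex at a time. Put $Y_0=\varnothing$. Form $Y_{s+1}$ by adding to $Y_s$ the first vertex outside $Y_s$, in a fixed order, that lies in $U$ or receives an arc from $Y_s$. If there is none, put $Y_{s+1}=Y_s$. Let $\cF_s$ record the choices of the vertices in $Y_s$. Then $Y_{s+1}$ is $\cF_s$-measurable, and given $\cF_s$ the choices outside $Y_s$ have their original product law. After at most $n+r$ steps the sequence has reached $R_U$.

Deleting $R_U$ can make a particular seed far more likely to be needed, because competing routes disappear. The next lemma will show that this rarely matters. Its proof adapts the idea behind Gundy's reverse $L\log L$ inequality \cite{gundy}.

\begin{lemma}\label{lem:explore}
For each $u$ in a finite set and each vertex set $Y$, let $\cE_u(Y)$ be an event with probability $p_u(Y)$. Let $\cB_u$ be events, and let $y\ge0$ be a random variable. Suppose that
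\begin{enumerate}
\item[(i)] $\sum_u\PP\big(\bigcup_s\cE_u(Y'_s)\big)\le b$ for every fixed increasing sequence of vertex sets $Y'_s$;
\item[(ii)] $\PP(\cB_u\mid\cF_s)\le p_u(Y_s)\,\EE[y\mid\cF_s]$ for all $u$ and $s$.
\end{enumerate}
Then, for every $\kappa>1$,
\[
\sum_u\PP\big(\cB_u,\ p_u(R_U)>\kappa\,p_u(\varnothing)\big)\le\frac{b\,\EE y}{\ln\kappa}.
\]
\end{lemma}

\begin{proof}
If $p_u(\varnothing)=0$, then $\PP(\cB_u)=0$ by (ii), and we discard $u$. Otherwise put $\pi_s=\max_{s'\le s}p_u(Y_{s'})$, with final value $\pi_\infty$. Both $\pi_s$ and $\pi_{s+1}$ are $\cF_s$-measurable. By (ii) and $\ln x\le x-1$,
\begin{align*}
\EE\Big[\one_{\cB_u}\ln\frac{\pi_\infty}{\pi_0}\Big]
&=\sum_s\EE\Big[\PP(\cB_u\mid\cF_s)\ln\frac{\pi_{s+1}}{\pi_s}\Big]\\
&\le\sum_s\EE\big[\EE[y\mid\cF_s]\,(\pi_{s+1}-\pi_s)\big]
\le\EE\big[y\max_sp_u(Y_s)\big].
\end{align*}
By (i), $\sum_u\max_sp_u(Y_s)\le b$ for every outcome of the exploration. Sum over $u$ and apply Markov's inequality.
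\end{proof}

\section{A Potential for Seed Selection}

Fix an integer $\lambda\ge1$ and assume $k\ge2D$. Let $S^*$ be an optimal seed set with exactly $k$ members, and put
\[
F^*=F(S^*)\ge1/n,\qquad H^*=H(S^*),\qquad \cL_W=\{W\cup H^*\text{ wins}\}.
\]
Note that $\PP(\cL_W)\ge F^*$. We treat two cases together.
\begin{itemize}
\item In the \emph{additive case}, $c_W=1$ for all $W\subseteq T$, and $Z=1$.
\item In the \emph{relative case}, $c_W$ is the power of two with $\PP(\cL_W)\le c_W<2\PP(\cL_W)$, and $Z=2(2\lambda+2)^DF^*$.
\end{itemize}
In both cases $1/n\le c_W\le1$ and $Z\ge1/n$.

\begin{lemma}\label{lem:scale}
If $X\subseteq C$ and $|X|\le\lambda k$, then $c_W\phi_W(X\cup S^*)\le Z$ for all $W\subseteq T$.
\end{lemma}

\begin{proof}
Only the relative case needs proof. Let $X'=X\cup S^*$. Lemma~\ref{lem:harris}, applied to $\{W\cup H(X')\text{ wins}\}\supseteq\cL_W$, gives $\PP(\cL_W)\phi_W(X')\le F(X')$. When $H(X')$ wins, at most $D$ members of $X'$ suffice, by Lemma~\ref{lem:ports}. A random $k$-subset of $X'$ contains them with probability at least $\big(\frac{k-D}{(\lambda+1)k}\big)^D\ge(2\lambda+2)^{-D}$. Hence $F(X')\le(2\lambda+2)^DF^*$.
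\end{proof}

\subsection{The Potential}

For $W,G\subseteq T$, define the random variable
\[
N(W,G)=\min\{|Q|:Q\subseteq G,\ W\cup Q\text{ wins}\}\in\{0,\dots,D,\infty\}.
\]
Let $\psi_j(N)$ be the probability that $j$ independent uniform draws from $\{1,\dots,k\}$ include all of $1,\dots,N$, and let $\psi_j(\infty)=0$. For $1\le N\le D$, the difference $\psi_j(N-1)-\psi_j(N)$ is the probability that $1,\dots,N-1$ are drawn and $N$ is not. It is nonnegative and nonincreasing in $N$. Conditioning on the first draw gives
\begin{equation}\label{eq:rec}
k\big(\psi_{j+1}(N)-\psi_j(N)\big)=N\big(\psi_j(N-1)-\psi_j(N)\big).
\end{equation}
The potential of a partial seed set $X$, with $j$ selections still to come, is
\[
\Psi_j(X)=\EE\,\psi_j\big(N(H(X),H^*)\big).
\]
It discounts each outcome according to the number of ports that $S^*$ would still have to supply. As in the distorted greedy method \cite{hfwk}, the discount changes with time. We have
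\begin{equation}\label{eq:ends}
\Psi_0(X)=F(X),\qquad\Psi_{\lambda k}(\varnothing)\ge\psi_{\lambda k}(D)F^*,
\end{equation}
and, as $k\to\infty$,
\begin{equation}\label{eq:limit}
\psi_{\lambda k}(D)=\sum_{i=0}^D(-1)^i\binom Di\Big(1-\frac ik\Big)^{\lambda k}\longrightarrow(1-e^{-\lambda})^D .
\end{equation}

\subsection{Truncated Gains}

The potential depends on the unknown set $S^*$. We now bound its increments from below by quantities that can be approximated from little information about $S^*$.

Fix $j\ge0$ and $X\subseteq C$ with $|X|\le\lambda k$. Write $H_0=H(X)$ and $H_u=H(X+u)$. For $u\in C$, put
\[
\gamma_u=\psi_j\big(N(H_u,H^*\cup H_u)\big)-\psi_j\big(N(H_0,H^*\cup H_u)\big)\in[0,1].
\]
Here $N(H_u,H^*\cup H_u)=N(H_u,H^*)$. Also $N(H_0,H^*\cup H_u)\le N(H_0,H^*)$, with equality if $u\in S^*$. In particular, $\EE\gamma_u\le\Psi_j(X+u)-\Psi_j(X)$.

The \emph{view} $\rho_W$ is the set $R_{T\setminus W}$ together with the choices of its vertices. For the fixed set $S^*$, it determines $H^*\setminus W$ and the event $\cL_W$. A \emph{labeled view} is a pair $(\rho,G)$, where $\rho$ is a possible value of $\rho_W$ and $G\subseteq T\setminus W$. Define
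\[
g_{u,W}(\rho,G)=\EE\Big[\big(\psi_j(N(W,G\cup W))-\psi_j(N(H_0,G\cup W))\big)\one_{\{H_u=W\}}\Bigm|\rho_W=\rho\Big].
\]
This function does not involve $S^*$. At the true label it gives
\[
g^*_{u,W}:=g_{u,W}(\rho_W,H^*\setminus W)=\EE[\gamma_u\one_{\{H_u=W\}}\mid\rho_W],
\]
which vanishes outside $\cL_W$.

Given $\eta\in(0,1)$, set
\[
M=\lceil D/\eta\rceil,\quad\kappa=\exp(4^rM/\eta),\quad K=2^r\kappa,\quad\delta=\eta/K,\quad\zeta=\eta/n^2 .
\]
Put $d_{u,W}=\phi_W(X+u)-\phi_W(X)+\zeta$ and
\[
\Gamma(u)=\sum_{W\subseteq T}\EE\min\{g^*_{u,W},Kd_{u,W}\},\qquad
\Delta(u)=\sum_{W\subseteq T}c_Wd_{u,W}.
\]
Since $\Gamma(u)\le\EE\gamma_u$,
\begin{equation}\label{eq:valid}
\Psi_j(X+u)\ge\Psi_j(X)+\Gamma(u)\qquad\text{for all }u\in C.
\end{equation}
The central fact is that truncation at the constant level $K$ costs little on $S^*$.

\begin{proposition}\label{prop:gain}
In the relative case, assume that no conservative agent lies on a directed cycle of $\proj(\cG)$. In the additive case, make no assumption. Then
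\[
\sum_{u\in S^*}\big(\Gamma(u)+\eta\Delta(u)\big)\ge k\big(\Psi_{j+1}(X)-\Psi_j(X)\big)-\eta Z .
\]
\end{proposition}

\begin{proof}
\textit{1) Choosing the seeds that are needed.}
Consider an outcome with $1\le N<\infty$, where $N=N(H_0,H^*)$. By a fixed rule, choose $Q\subseteq H^*$ of size $N$ such that $H_0\cup Q$ wins, and then an inclusion-minimal $J\subseteq S^*$ with $Q\subseteq H(J)$. For other outcomes put $J=\varnothing$.

For $u\in J$, let $P_u=Q\setminus H(J\setminus\{u\})$. These sets are nonempty and pairwise disjoint, so $|J|\le D$. Also $P_u\subseteq H(u)\setminus H_0$. With $n_u=|Q\cap H(u)|$, we have $\sum_{u\in J}n_u\ge N$ and
\[
\gamma_u\ge\psi_j(N-n_u)-\psi_j(N)\ge n_u\big(\psi_j(N-1)-\psi_j(N)\big).
\]
Since $\psi_{j+1}$ and $\psi_j$ agree at $0$ and $\infty$, \eqref{eq:rec} yields
\begin{equation}\label{eq:charge}
k\big(\Psi_{j+1}(X)-\Psi_j(X)\big)\le\EE\sum_{u\in J}\gamma_u .
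\end{equation}
Call $u\in J$ \emph{crowded} if more than $M$ agents $v\in S^*$ satisfy $P_u\subseteq H(v)$. We bound the right side of \eqref{eq:charge} in three parts, after a preparation needed only in the relative case.

\smallskip
\textit{2) Disjointness in the relative case.}
Let $u\in J$, let $v\in S^*$ satisfy $P_u\subseteq H(v)$, and put $W=H_v$. Let $O$ consist of $R_{P_u}$ and the vertices of one path from each port of $W$ to $X+v$. We claim that $\cL_W$ is forced by choices outside $O$.

Take a derivation for $H_0\cup Q$. We first show that no port $t\in Q$ reaches an agent $i$ used in it. Suppose one does. The part of the derivation below $i$ consists of ports of $i$ and ports of agents reachable from $i$ in $\proj(\cG)$. If $t$ is among them, then $i$ lies on a cycle, which is excluded. Otherwise $i$ obtains $a_i$ marked ports without the help of $t$, after which $t$ is marked. Then $H_0\cup(Q\setminus\{t\})$ wins, contrary to the choice of $Q$.

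Each leaf outside $W$ lies in $Q\setminus P_u$, so it has a path to $J\setminus\{u\}$. Each other port of the derivation outside $W$ has a path to the agent it uses. Together these paths force $\cL_W$. They start outside $W=H_v$, so they meet no path to $X+v$. If one of them met $R_{P_u}$, its endpoint would be reached from a port of $P_u$. This is impossible for the first kind of path by the definition of $P_u$, and for the second kind by the preceding paragraph. The claim follows.

\smallskip
\textit{3) Crowded seeds.}
Suppose that some $u\in J$ is crowded. Then, for more than $M$ agents $v\in S^*$, the event $\{W\subseteq H_v,\ W\not\subseteq H_0\}$ occurs with $W=H_v$. For fixed $v$ and $W$, this event has probability at most $d_{v,W}$.

In the relative case it is forced by the choices on $O$, so it occurs disjointly from $\cL_W$. By Reimer's theorem, this disjoint occurrence has probability at most $c_Wd_{v,W}$. In both cases, the probability that a crowded seed exists is thus at most $M^{-1}\sum_{v\in S^*}\Delta(v)$. As $|J|\le D$ and $\gamma_u\le1$, crowded seeds contribute at most $\eta\sum_{v\in S^*}\Delta(v)$ to \eqref{eq:charge}.

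\smallskip
\textit{4) Seeds favored by the view.}
Fix $\varnothing\ne P\subseteq W\subseteq T$, and write $R=R_{T\setminus W}$. For $u\in S^*$, let $\cB_u$ be the event that $u\in J$, that $u$ is not crowded, that $P_u=P$, and that $H_u=W$. Let $\cE_u(Y)$ be the event that, after the vertices of $Y$ are deleted from the live graph,
\begin{itemize}
\item every port of $W$ reaches $X+u$;
\item no port of $P$ reaches $X$; and
\item at most $M$ members of $S^*$ are reached from every port of $P$.
\end{itemize}
This event depends only on choices outside $Y$. Its probability $p_u(Y)$ satisfies $p_u(\varnothing)\le d_{u,W}$. We apply Lemma~\ref{lem:explore} with $U=T\setminus W$, taking $y=1$ in the additive case and $y=\one_{\cL_W}$ in the relative case.

To check (i), fix an outcome and an increasing sequence of deleted sets. The set of members of $S^*$ reached from every port of $P$ shrinks along the sequence. Whenever $\cE_u$ holds, this set contains $u$ and has at most $M$ members. So at most $M$ different agents $u$ ever satisfy $\cE_u$, and none does unless $W\subseteq H(X\cup S^*)$. Thus (i) holds with $b=M\phi_W(X\cup S^*)$.

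To check (ii), note that on $\cB_u$ the set $R$ contains no member of $X+u$. No arc leaves $R$, so all paths to $X+u$ avoid $R\supseteq Y_s$. Hence $\cB_u$ implies $\cE_u(Y_s)$, which proves (ii) in the additive case. In the relative case, take $v=u$ in Step 2. The choices on $O\setminus Y_s$ force $\cE_u(Y_s)$. Given $\cF_s$, the event $\cL_W$ is forced by choices outside $O\cup Y_s$. Reimer's theorem for the choices outside $Y_s$ now gives (ii).

Lemmas~\ref{lem:explore} and~\ref{lem:scale} give
\[
\sum_{u\in S^*}\PP\big(\cB_u,\ p_u(R)>\kappa p_u(\varnothing)\big)\le\frac{MZ}{\ln\kappa}=4^{-r}\eta Z .
\]
Summed over $P$ and $W$, these events contribute at most $\eta Z$ to \eqref{eq:charge}.

\smallskip
\textit{5) The remainder.}
Fix $u$ and $W$, and condition on $\rho_W$. What remains of the contribution of $(u,W)$ comes from the events $\cB_u$ for those $P$ with $p_u(R)\le\kappa p_u(\varnothing)$. Each has conditional probability at most $p_u(R)\le\kappa d_{u,W}$, and there are at most $2^r$ of them. So the conditional contribution is at most $Kd_{u,W}$. It is also at most $g^*_{u,W}$. The remainder of \eqref{eq:charge} is therefore at most $\sum_{u\in S^*}\Gamma(u)$.
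\end{proof}

\section{Computing a Seed Set}

\subsection{The Sharp Constant}

For each $W$, add a dummy point $*$ to the set of labeled views. Define the test function
\[
f_{u,W}=\min\{1,\ g_{u,W}/(Kd_{u,W})\},\qquad f_{u,W}(*)=0 .
\]
It takes values in $[0,1]$ and depends on $X$ and $j$, but not on $S^*$. Define a probability distribution $\nu_W$ by
\[
\nu_W(\rho,G)=c_W^{-1}\,\PP(\rho_W=\rho,\ H^*\setminus W=G,\ \cL_W),
\]
with the remaining mass on $*$. It depends on $S^*$, but not on $X$ or $j$. Writing $\nu(f)$ for an expectation, we have
\begin{equation}\label{eq:linear}
\Gamma(u)=K\sum_Wc_Wd_{u,W}\,\nu_W(f_{u,W}).
\end{equation}

We approximate $\nu_W$ by multiplicative weights, in the manner of Hardt and Rothblum \cite{hr}. The algorithm cannot tell when its approximation is wrong. It needs so few corrections, however, that it can try all possibilities.

\begin{algorithm}[Seed selection with enumerated corrections]\label{alg:main}
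Given the numbers $c_W$, let
\[
q=\Big\lfloor\frac1{2\delta^2}\sum_W\ln\frac{2^{r+1}}{c_W}\Big\rfloor .
\]
\begin{enumerate}
\item Start with $X=\varnothing$ and $j=\lambda k-1$. Let $\hat\nu_W$ be the law that outputs $*$ with probability $1/2$, and otherwise a random view $\rho_W$ with an independent uniform label.
\item Follow every sequence of moves with $\lambda k$ selections and at most $q$ corrections, ending with a selection. The moves are as follows.
\begin{itemize}
\item \emph{Correction.} Choose $u\in C$, $W\subseteq T$, and a sign $\tau\in\{-1,1\}$. Multiply $\hat\nu_W$ by $\exp(4\delta\tau f_{u,W})$ and renormalize.
\item \emph{Selection.} Find $u\in C$ whose score
\[
\sum_Wc_Wd_{u,W}\big(K\hat\nu_W(f_{u,W})+2\eta\big)
\]
is within $\zeta$ of the maximum. Replace $X$ by $X+u$ and decrease $j$ by one. An agent may be selected more than once.
\end{itemize}
\item Estimate $F$ within $\zeta$ for each resulting set, and return the best one.
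\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:additive}
Fix $m$, $\ell$, an integer $\lambda\ge1$, and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, for every instance with $m$ layers and $\ell$ conservative agents, returns $S\subseteq C$ with $|S|\le\lambda k$ and
\[
\sigma(S)\ge(1-e^{-\lambda})^D\,\OPT-\varepsilon n .
\]
\end{theorem}

\begin{theorem}\label{thm:relative}
In the setting of Theorem~\ref{thm:additive}, suppose that no conservative agent lies on a directed cycle of $\proj(\cG)$. Then a randomized algorithm with running time $n^{O(\log n)}$ returns $S\subseteq C$ with $|S|\le\lambda k$ and
\[
\sigma(S)\ge\big((1-e^{-\lambda})^D-\varepsilon\big)\OPT .
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:additive} and~\ref{thm:relative}]
By \eqref{eq:limit}, there is a constant $k_0\ge2D$ such that $\psi_{\lambda k}(D)\ge(1-e^{-\lambda})^D-\varepsilon/2$ for $k\ge k_0$. For $k<k_0$, try all seed sets and compare them by simulation.

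Otherwise run Algorithm~\ref{alg:main}. For Theorem~\ref{thm:additive}, use the additive case. For Theorem~\ref{thm:relative}, use the relative case, try all $O(\log n)^{2^r}$ possible vectors $(c_W)$, and keep the best output. We analyze the run with the correct vector.

\smallskip
\textit{1) An accurate sequence of moves exists.}
Consider the sequence that makes a correction whenever some $u,W,\tau$ satisfy
\[
\tau\big(\nu_W(f_{u,W})-\hat\nu_W(f_{u,W})\big)>\delta,
\]
and makes a selection otherwise. Initially $\nu_W/\hat\nu_W\le2^{r+1}/c_W$, so the relative entropy of $\nu_W$ with respect to $\hat\nu_W$ is at most $\ln(2^{r+1}/c_W)$. By Hoeffding's lemma, a correction with test $f$ changes this entropy by
\[
-4\delta\tau\,\nu_W(f)+\ln\hat\nu_W(e^{4\delta\tau f})
\le-4\delta\tau\big(\nu_W(f)-\hat\nu_W(f)\big)+2\delta^2<-2\delta^2 .
\]
Relative entropy is nonnegative. So this sequence has at most $q$ corrections, and the algorithm follows it.

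\smallskip
\textit{2) Its seed set is good.}
At each selection in this sequence, all tests are accurate to within $\delta=\eta/K$. By \eqref{eq:linear}, the score of every $v\in C$ lies between $\Gamma(v)+\eta\Delta(v)$ and $\Gamma(v)+3\eta\Delta(v)$. The maximum score is at least the average over $S^*$. By Proposition~\ref{prop:gain} and \eqref{eq:valid}, the selected agent $u$ satisfies
\[
\Psi_j(X+u)\ge\Psi_{j+1}(X)-3\eta\Delta(u)-\eta Z/k-\zeta .
\]
The increments of $\phi_W$ telescope over the $\lambda k$ selections. By Lemma~\ref{lem:scale}, the terms $\Delta(u)$ therefore sum to at most $2^r(Z+\lambda k\zeta)$. Since $k\zeta\le\eta/n\le\eta Z$, \eqref{eq:ends} shows that the final set $X$ satisfies
\[
F(X)\ge\psi_{\lambda k}(D)F^*-8\lambda2^r\eta Z .
\]
Choosing among the outputs loses at most $2\zeta\le2\eta Z$ more. Recall that $Z=1$ in the additive case and $Z=2(2\lambda+2)^DF^*$ in the relative case. A small enough constant $\eta$ gives both guarantees.

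\smallskip
\textit{3) Running time.}
There are $n^{O(q)}$ sequences of moves. We have $q=O(1)$ in the additive case and $q=O(\log n)$ in the relative case.

Views can be sampled, and so can the remaining choices given a view. Hence $g_{u,W}(\rho,G)$ and $d_{u,W}$ can be estimated to any inverse-polynomial accuracy in polynomial time. The same holds for $f_{u,W}(\rho,G)$, because $d_{u,W}\ge\zeta$. Relative to its initial value, $\hat\nu_W$ has an unnormalized density that is the exponential of a sum of at most $q$ terms $4\delta\tau f$. This density lies between $e^{-4\delta q}$ and $e^{4\delta q}=n^{O(1)}$. So polynomially many samples estimate every score within $\zeta/2$. By Hoeffding's inequality, a further polynomial factor makes all estimates in all sequences accurate with probability at least $2/3$.
\end{proof}

Taking $\lambda=\lceil\ln(D/\varepsilon)\rceil$ in Theorem~\ref{thm:additive}, for $\varepsilon<1$, gives spread at least $\OPT-2\varepsilon n$. Thus a budget increase that is logarithmic in $D$ offsets a loss that is exponential in $D$.

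\subsection{A Constant Ratio for Cascades of Any Size}

A simpler algorithm has no additive error and allows arbitrary cycles.

\begin{algorithm}[Weighted greedy selection]\label{alg:greedy}
Let $\beta=200r^3$. For each vector $(c_W)$ of powers of two in $[1/n,1]$, put
\[
\Phi(X)=\sum_{W\subseteq T}\beta^{|W|}c_W\phi_W(X).
\]
Start with $X=\varnothing$, and $k$ times add a candidate $u$ that maximizes $\Phi(X+u)$ to within $1/n^2$. Return the resulting set with the largest estimated spread.
\end{algorithm}

\begin{theorem}\label{thm:constant}
Fix $m$ and $\ell$, and let $r=m\ell+1$. There is a randomized polynomial-time algorithm that, for every instance with $m$ layers and $\ell$ conservative agents, returns $S\subseteq C$ with $|S|\le k$ and
\[
\sigma(S)\ge\frac{\OPT}{5(1+200r^3)^r}.
\]
\end{theorem}

\begin{proof}
For $k<23r^2$, try all seed sets. Otherwise run Algorithm~\ref{alg:greedy}, and consider the vector $(c_W)$ of the relative case with $\lambda=1$. For $B\subseteq T$, let $\theta_B=\PP(\exists u\in S^*:B\subseteq H(u))$.

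Suppose that $\cL_W$ holds but $W$ does not win. Then $B=H(u)\setminus W$ is nonempty for some $u\in S^*$. The paths from $B$ to $u$ avoid $R_{T\setminus(W\cup B)}$, whose choices force $\cL_{W\cup B}$. By Reimer's theorem,
\[
c_W/2\le\PP(\cL_W)\le\PP(W\text{ wins})+\sum_{\varnothing\ne B\subseteq T\setminus W}\theta_B\,c_{W\cup B}.
\]
Write $\partial_u$ for the increment caused by adding $u$ to $X$. Lemma~\ref{lem:harris} gives
\[
\phi_W(X)\PP(W\text{ wins})\le F(X),\qquad
\phi_W(X)\theta_B\le\phi_{W\cup B}(X)+\sum_{u\in S^*}\partial_u\phi_{W\cup B}(X).
\]
Multiply the bound on $c_W/2$ by $2\beta^{|W|}\phi_W(X)$ and sum over $W$. Since $\sum_{B\ne\varnothing}\beta^{-|B|}=(1+1/\beta)^r-1\le2r/\beta$, we obtain
\begin{equation}\label{eq:growth}
\Phi(X)\le2(1+\beta)^rF(X)+\frac1{50r^2}\Big(\Phi(X)+\sum_{u\in S^*}\partial_u\Phi(X)\Big).
\end{equation}

Suppose that the final set has $F(X)<F^*/(4(1+\beta)^r)$. Then so does every earlier set. Since $\Phi(X)\ge c_\varnothing\ge F^*\ge1/n$, \eqref{eq:growth} gives $\sum_{u\in S^*}\partial_u\Phi(X)\ge(25r^2-1)\Phi(X)$ throughout. The selection error is at most $\Phi(X)/k$, so each step multiplies $\Phi$ by at least $1+23r^2/k\ge2^{23r^2/k}$. The final value is thus at least $2^{23r^2}F^*$.

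Lemma~\ref{lem:scale} bounds the same value by $2\cdot4^D(1+\beta)^rF^*\le2^{14r^2}F^*$, a contradiction. Hence $F(X)\ge F^*/(4(1+\beta)^r)$. Polynomially many simulations suffice to choose among the outputs within a factor $4/5$.
\end{proof}

\section{Hardness of Approximation}

We use the following result of Feige \cite[Sec.~5]{feige}. For every $\varepsilon'>0$, given a set system and an integer $k$, it is NP-hard to distinguish whether some $k$ sets cover all elements or every $k$ sets cover at most a fraction $1-1/e+\varepsilon'$ of them. We may assume that each element lies in some set.

\begin{theorem}\label{thm:hard}
Fix $m\ge2$, $\ell\ge1$, values $a_1,\dots,a_\ell\in\{2,\dots,m\}$ for the conservative agents, and a sufficiently small $\varepsilon>0$. It is NP-hard to distinguish instances with $\OPT\ge(1-\varepsilon)n$ from instances with $\OPT\le((1-1/e)^D+\varepsilon)n$. This holds even if the layers are unweighted, $\proj(\cG)$ is acyclic, and every OR agent is a candidate.
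\end{theorem}

\begin{proof}
Create an OR agent for each set; it senses nobody. For an element contained in $d$ sets, create a chain of $d$ OR agents. The $j$th agent senses the $j$th of these sets in layer~1 and the next agent of the chain, if any, in layer~2. Call the first agent the \emph{head} of the element.

Conservative agent $1$ senses all heads, with equal weights, in layers $1,\dots,a_1$. For $i\ge2$, conservative agent $i$ senses conservative agent $i-1$ in layer~1 and all heads in layers $2,\dots,a_i$. Exactly $D$ ports now pick heads. Let $n_0$ be the number of agents so far. Add $n'$ OR agents that sense only conservative agent $\ell$. Let $C$ be the set of all OR agents.

The final states of the heads are deterministic. If a fraction $x$ of them is active, conservative agent $\ell$ becomes active with probability $x^D$. Seeding a full cover therefore gives spread at least $n'$.

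A seed inside a chain activates only the head of that chain, as does a set containing the element. So in the second case of the covering problem, $x\le1-1/e+\varepsilon'$ for any $k$ seeds, and
\[
\OPT\le n_0+k+(1-1/e+\varepsilon')^Dn'.
\]
Choose $\varepsilon'$ small and $n'$ a large constant multiple of $n_0+k$.
\end{proof}

Spread can be estimated by simulation. Hence, for $\lambda=1$, the constant in Theorem~\ref{thm:additive} is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant in Theorem~\ref{thm:relative} is optimal unless NP has randomized algorithms with running time $n^{O(\log n)}$.

\begin{remark}
Some bound on $\ell$ is necessary. In the construction above, take $m=2$ and $1-1/e+\varepsilon'\le2/3$. Let $n'$ be a large fixed power of the size of the set system, and let $\ell=\lceil\log_{3/2}n'\rceil$. The two cases give $\OPT\ge n'$ and $\OPT\le n_0+k+1$. So $O(\log n)$ AND agents already make approximation within $n^{1-\varepsilon}$ NP-hard.
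\end{remark}

\section{Groups with Many AND Agents}

Consider a large audience whose members act only when their own contacts and a common broadcast medium agree. Each member has an arbitrary neighborhood in the first layer, and all share the same weights in the second. Such an audience can be represented by one conservative agent.

Say that two conservative agents have the same \emph{type} if they have the same $a_i$ and the same weights in layers $2,\dots,m$.

\begin{corollary}\label{cor:types}
Fix $m$, $\varepsilon>0$, and a bound on the number of types. Suppose that no agent senses a conservative agent, and let $a=\max_ia_i\ge2$. For any number of conservative agents, a randomized polynomial-time algorithm finds $S\subseteq C$ with $|S|\le k$ and
\[
\sigma(S)\ge(1-1/e)^a\,\OPT-\varepsilon n-k .
\]
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant cannot be increased, even with one type and $C=V$.
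\end{corollary}

\begin{proof}
Remove the conservative agents from $C$. Nobody senses them, so $\OPT$ drops by at most $k$. If fewer than $k$ candidates remain, seed them all.

Otherwise, create for each type one new agent of that type, not a candidate, whose first-layer weights are the average over the type. Turn each old agent of the type into an OR agent that senses only the new agent, with weight one in one layer. The activation probability of an agent that is neither seeded nor sensed is affine in its first-layer weights. So the expected number of active old agents is unchanged.

In the new network only the root can reach a conservative agent. Every derivation thus has at most $a$ leaves. The proof of Theorem~\ref{thm:additive} uses $D$ only as a bound on the size of minimal winning sets, so it applies with $a$ in place of $D$. The new agents change $n$ and $\sigma$ by a bounded amount. This is absorbed in $\varepsilon n$ for large $n$, and bounded $n$ is handled by enumeration.

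For hardness, keep the set agents and chains of Theorem~\ref{thm:hard}. Add $n'$ agents with $a_i=a$ that sense all heads in layers $1,\dots,a$, and let $C=V$. The two cases give $\OPT\ge n'$ and $\OPT\le n_0+k+(1-1/e+\varepsilon')^an'$, where $n_0$ counts the set and chain agents. Take $n'$ to be a large multiple of $n_0+k$.
\end{proof}

Without the bound on types, this problem contains densest $k$-subgraph: represent each edge by an AND agent that senses one endpoint in each of two layers, and let the vertices be the candidates.

\section{Conclusion}

With boundedly many layers and conservative agents, and with a prescribed candidate set, the approximation threshold for seeding cascades of linear size is $(1-1/e)^D$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The hard instances give the conservative agents independent inputs, so correlations created by the rest of the network cause no further loss. The exponent in the running time of Algorithm~\ref{alg:main} grows very quickly with $m$, $\ell$, and $1/\varepsilon$, and we do not propose it for practical use. We leave open whether the sharp constant can be attained in polynomial time with purely relative error when $\OPT=o(n)$. In that range, Theorem~\ref{thm:relative} needs quasi-polynomial time and excludes cycles through conservative agents, while Theorem~\ref{thm:constant} gives a smaller constant.

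\end{document}
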